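# A Direct Proof of Thresholds in Robin Hood Bidding Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bidding game, two players use their budgets to buy the right to move a token on a graph. In the Robin Hood variant, part of the gap between the budgets is handed to the poorer player before each auction. Almagor, Avni and Dafni proved that on a finite graph, with redistribution factor $0\le\lambda<\frac12$, every such reachability game has a threshold function, and that this function satisfies an average property. Their proof, like the earlier one for classical bidding games, solves the games of bounded duration and passes to a limit.

We give a proof with no auxiliary games, no iteration and no fixed-point theorem. We take the supremum of the budgets with which the reachability player cannot win, and examine a single bidding. The winning strategies are memoryless. The same argument gives thresholds on infinite graphs, where the limit can be wrong.

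**Keywords:** Bidding Games, Reachability Games, Thresholds, Wealth Redistribution

## 1 Introduction

In a *reachability game*, Player 1 tries to bring a token to a set of target vertices in a graph, and Player 2 tries to keep it away. In a *bidding game* [6], the players share one unit of money and every move is sold by auction: the higher bidder pays the bid to the opponent and moves the token. *Robin Hood bidding games*, due to Almagor, Avni and Dafni [2], add a transfer before each auction, in which the richer player gives up a fraction $\lambda$ of the gap between the budgets.

The basic object in these games is the *threshold* of a vertex. Player 1 wins if she starts with more than the threshold, and Player 2 wins if she starts with less.

**Example 1.1** (the game is from [2, Section 4.4]). Let $\lambda=\frac14$, so that redistribution turns a budget $x$ into $\frac x2+\frac14$. The edges are
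$$v_0\to v_0,\qquad v_0\to v_1,\qquad v_1\to v_2,\qquad v_1\to v_3,$$
and the target is $v_3$. At $v_1$ one bidding decides the game, so the threshold is $\frac12$. If Player 1 is at $v_0$ with less than $1$, she has less than $\frac34$ after redistribution. Player 2 bids $\frac14$ and stays at $v_0$ whenever he wins. If she wins the bidding, she is left with less than $\frac12$, which is too little for $v_1$. The threshold of $v_0$ is therefore $1$.

The main theorem of [2] says that thresholds exist on every finite graph and satisfy a local equation, the *average property*. It is proved there by solving acyclic games, unravelling the graph to depth $n$, and letting $n$ tend to infinity. The shortest form of this argument known to us is the value iteration of Lazarus, Loeb, Propp and Ullman [6], who treat $\lambda=0$. Value iteration is also used for generalized bidding games [3] and for games with charging [4]. The latter include Robin Hood games, by giving both players the charge $\lambda/(1-2\lambda)$ at every vertex.

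Besides analyzing one bidding, these proofs construct a sequence of functions, show that it is monotone, show by induction that its $n$th term suffices for winning in $n$ steps, and carry the equation to the limit. We show that all four tasks can be dropped (Section 3). We define the threshold by what Player 1 can achieve, so her half of the theorem is immediate. One bidding then gives an inequality, this inequality is Player 2's winning invariant, and the average property follows because the players cannot both win. Neither finiteness nor continuity is used, which yields a more general statement (Section 4).

The ingredients have a history. The bid in Lemma 3.2 is that of [6]. Letting the safety player stay where his opponent cannot force a win goes back to Gale and Stewart [5], and Aghajohari, Avni and Henzinger [1] apply it to discrete bidding. It does not apply as it stands here, since a Robin Hood game can be undetermined at the threshold [2, Section 5]. We therefore keep the play *strictly below the supremum* of the non-winning budgets. Peres, Schramm, Sheffield and Wilson [7] similarly start from one player's value in tug-of-war. The merging of memoryless strategies in Lemma 3.3 is standard (see, e.g., [8]). Our contribution is the resulting direct proof, which relies on no result from these works.

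## 2 Preliminaries

We use the model of [2]. A game consists of a finite directed graph $G=(V,E)$, a factor $\lambda\in[0,\frac12)$, and a set $T$ of *targets*. We write $\Gamma(v)$ for the set of out-neighbors of $v$, and call $v$ a *sink* if $\Gamma(v)=\emptyset$. All targets are sinks.

A *configuration* is a pair $(v,x)\in V\times[0,1]$. The token is at $v$, Player 1 holds $x$, and Player 2 holds $1-x$. If $v$ is a sink, the play ends. Otherwise, a step is played as follows.

1. **Redistribution.** The budgets become $R(x)$ and $1-R(x)$, where $R(x)=(1-2\lambda)x+\lambda$. Note that $R$ is strictly increasing.
2. **Bidding.** The players simultaneously choose *actions*. An action consists of a nonnegative bid, at most the player's current budget, and a vertex of $\Gamma(v)$.
3. **Moving.** The higher bidder (Player 1 in a tie) pays that bid to the opponent, and the token goes to the vertex named by the higher bidder.

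Player 1 wins a play that reaches $T$. Player 2 wins all other plays, finite or infinite.

As in [2], a *strategy* is memoryless: it assigns an action to each non-sink configuration. A strategy *wins from* a configuration if its owner wins every play that starts there and follows it, whatever actions the opponent takes. A player *wins from* a configuration if he or she has such a strategy.

For $f\colon V\to[0,1]$, the configuration $(v,x)$ is *above* $f$ if $x>f(v)$, and *below* $f$ if $x<f(v)$. We call $f$ a *threshold function* if Player 1 wins from every configuration above $f$ and Player 2 wins from every configuration below $f$. A vertex cannot have two different thresholds, since both players would win with a budget between them.

## 3 Existence of Thresholds

In Section 3.1 we recall the average property and analyze one bidding. In Section 3.2 we check that memory is not needed. The theorem is proved in Section 3.3, and Section 3.4 draws a consequence.

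### 3.1 The Average Property

For $f\colon V\to[0,1]$ and a non-sink $v$, let
$$f_{\rm avg}(v)=\frac12\Big(\inf_{u\in\Gamma(v)}f(u)+\sup_{u\in\Gamma(v)}f(u)\Big).$$
On a finite graph, both extrema are attained.

**Definition 3.1** ([2]). The function $f$ satisfies the *average property* if it is $0$ on $T$, it is $1$ on the other sinks, and at every non-sink $v$,
$$f(v)=\max\Big(\min\big(R^{-1}(f_{\rm avg}(v)),1\big),0\Big),\qquad\text{where } R^{-1}(y)=\frac{y-\lambda}{1-2\lambda}.$$

This equation alone does not make $f$ a threshold function. In Example 1.1 it holds with $f(v_1)=\frac12$ and any value of $f(v_0)$ in $[0,1]$.

The following lemma applies to either player.

**Lemma 3.2.** *Let $f\colon V\to[0,1]$ and let $v$ be a non-sink. A player who holds more than $f_{\rm avg}(v)$ at the bidding in $v$ has an action that guarantees holding more than $f(u)$ on arrival at the next vertex $u$.*

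*Proof.* Let $m$ and $M$ be the infimum and supremum of $f$ on $\Gamma(v)$, and let $y>\frac{M+m}2$ be the player's budget. The player bids $b=\frac{M-m}{2}$, which is less than $y$. Since $y-b>m$, some neighbor $u$ has $f(u)<y-b$, and the player names it. Winning the bidding leaves $y-b>f(u)$. Losing it brings in at least $b$, for a total of at least $y+b>M$. ∎

### 3.2 Winning One Step Earlier

**Lemma 3.3.** *Suppose that Player 1 has an action at the configuration $c$ that leads only to configurations from which she wins. Then she wins from $c$.*

For strategies with memory there is nothing to prove: she takes the action and then switches to a winning strategy. The argument below serves only to keep her strategy memoryless.

*Proof.* Well-order her strategies. For each configuration $d$ from which she wins, let $\sigma_d$ be the first strategy that wins from $d$. Let her play as $\sigma_d$ does at each such $d$. At $c$, if it is not already such a configuration, she takes the given action. Elsewhere she plays arbitrarily.

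If a step leads from such a $d$ to $d'$, then $\sigma_d$ also wins from $d'$, so $\sigma_{d'}$ is defined and comes no later than $\sigma_d$. Hence, in any play from $c$, the strategy $\sigma_d$ is the same throughout some suffix. This suffix follows a strategy that wins from its first configuration, so it reaches $T$. ∎

### 3.3 The Threshold Function

**Theorem 3.4** ([2, Section 4.3]). *Every game has a threshold function, and this function satisfies the average property.*

*Proof.* With the convention $\sup\emptyset=0$, define
$$\mathsf{Th}(v)=\sup\{x\in[0,1] : \text{Player 1 does not win from }(v,x)\}.$$
Then Player 1 wins above $\mathsf{Th}$, and $\mathsf{Th}$ is $0$ on $T$ and $1$ on the other sinks. We prove two claims about a configuration $(v,x)$ in which $v$ is not a sink.

**(a)** *If $R(x)>\mathsf{Th}_{\rm avg}(v)$, then Player 1 wins from $(v,x)$.*

By Lemma 3.2 she can force the next configuration to be above $\mathsf{Th}$, so Lemma 3.3 applies.

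If $x<\mathsf{Th}(v)$, then she does not win from $(v,x')$ for some $x'>x$, and (a) gives $R(x)<R(x')\le\mathsf{Th}_{\rm avg}(v)$. Thus
$$x<\mathsf{Th}(v)\quad\Longrightarrow\quad R(x)<\mathsf{Th}_{\rm avg}(v).\tag{$*$}$$

**(b)** *If $R(x)<\mathsf{Th}_{\rm avg}(v)$, then Player 2 wins from $(v,x)$.*

His budget at the bidding is $1-R(x)>(1-\mathsf{Th})_{\rm avg}(v)$. Lemma 3.2, applied to $1-\mathsf{Th}$, gives him an action that forces the next configuration to be below $\mathsf{Th}$. Let him take such an action wherever the hypothesis of (b) holds. By $(*)$, this includes every non-sink configuration below $\mathsf{Th}$. After the first step the play therefore stays below $\mathsf{Th}$, and so it avoids $T$, where $\mathsf{Th}$ is $0$.

By $(*)$ and (b), Player 2 wins from every non-sink configuration below $\mathsf{Th}$. He also wins from every sink configuration below $\mathsf{Th}$, since its vertex is not in $T$. Hence $\mathsf{Th}$ is a threshold function.

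Finally, (a) and (b) say that $R^{-1}(\mathsf{Th}_{\rm avg}(v))$, truncated to $[0,1]$, is also a threshold of the non-sink $v$. By uniqueness it equals $\mathsf{Th}(v)$, which is the average property. ∎

**Remark 3.5.** The well-ordering in Lemma 3.3 uses the axiom of choice. This is only a convenience, since on a finite graph a finite list of strategies suffices. Define $\mathsf{Th}(v)$ instead as the infimum of the $a\in[0,1]$ for which a single strategy wins from all $(v,x)$ with $x>a$. Given a non-sink $v$ and $\epsilon>0$, list for each $u\in\Gamma(v)$ one strategy that wins from all $(u,y)$ with $y>\mathsf{Th}(u)+\epsilon$. Merge this list as in Lemma 3.3, taking the first actions from Lemma 3.2 with $f=\min(\mathsf{Th}+\epsilon,1)$. The result wins from all $(v,x)$ with $R(x)>\mathsf{Th}_{\rm avg}(v)+\epsilon$. As $\epsilon$ is arbitrary, (a) and $(*)$ follow, and the rest of the proof is unchanged.

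### 3.4 Maximality of the Threshold

The proof also gives the characterization on which the algorithm of [2] rests.

**Corollary 3.6** ([2, Section 4.4]). *The threshold function is the pointwise maximum of the functions that satisfy the average property.*

*Proof.* Let $f$ satisfy the average property. If $v$ is not a sink and $0\le x<f(v)$, then $f(v)>0$, so $x<f(v)\le R^{-1}(f_{\rm avg}(v))$. Thus $f$ satisfies $(*)$ and vanishes on $T$. These are the only facts about $\mathsf{Th}$ that we used to show that Player 2 wins below it. Hence he wins below $f$, and so $f\le\mathsf{Th}$. By Theorem 3.4, $\mathsf{Th}$ is itself one of these functions. ∎

## 4 Beyond Finite Graphs

The passage to the limit in the earlier proofs depends on the graph being finitely branching, as the next example shows.

**Example 4.1.** Take vertices $r,u_0,u_1,\dots$, the target $u_0$, and edges $r\to u_k$ and $u_{k+1}\to u_k$ for all $k\ge0$. Every play reaches the target, so $\mathsf{Th}(r)=0$. Now require Player 1 to win within $n\ge1$ steps. The first bidding decides the game, since she can move to $u_0$ and Player 2 can move to $u_n$. The $n$-step threshold of $r$ is therefore $\frac12$ for every $n$, and the limit is not $\mathsf{Th}(r)$.

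Our argument has no such restriction.

**Theorem 4.2.** *Let $G$ be any directed graph, possibly infinite and infinitely branching, and let $T$ be a set of sinks. Suppose that redistribution at $v$ changes the budgets to $R_v(x)$ and $1-R_v(x)$, where each $R_v\colon[0,1]\to[0,1]$ is strictly increasing but need not be continuous. Then the game has a threshold function $\mathsf{Th}$. At a non-sink $v$, Player 1 wins if $R_v(x)>\mathsf{Th}_{\rm avg}(v)$, and Player 2 wins if $R_v(x)<\mathsf{Th}_{\rm avg}(v)$.*

*Proof.* Lemmas 3.2 and 3.3 use neither the finiteness of $G$ nor the form of $R$. The proof of Theorem 3.4, apart from its last paragraph, uses only these lemmas and the strict monotonicity of $R$. It applies verbatim with $R_v$ in place of $R$. ∎

## 5 Discussion and Future Research

Thresholds in Robin Hood games follow from one bidding and the definition of a supremum. Value iteration remains useful for other purposes. On finite graphs it approximates the thresholds and bounds the number of steps that Player 1 needs, and our proof does neither.

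The reachability objective enters Player 2's half of the proof through the fact that a play that stays below $\mathsf{Th}$ is a win for him. For Büchi objectives, thresholds are known on finite graphs through a fixed-point computation that repeatedly solves reachability games [4]. It would be interesting to know whether that computation can also be replaced by a direct argument.
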